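# Intra-Indexability for AoI in Mobile Edge Computing: A Short Proof of the Cardinality Theorem and Counterexamples to Nesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu, Chen, Zhang and Zhang base their nested index for *Age-of-Information* (AoI) scheduling on an intra-indexability theorem: as the price of a server rises, the cardinality of its passive set in each layer increases to that of the layer. We give a short, self-contained proof for preemptive scheduling and for non-preemptive scheduling in which tasks run to completion. We use their definition, which compares servers with one another. We assume at least two servers, completion probabilities in $(0,1)$, and a positive minimum computing time. The proof uses a coupling and a maximum principle, and needs no threshold structure or condition on gaps between completion probabilities. In Layer 1 the passive sets are nested. In Layer 2 the theorem holds for a weaker reason: each passive set is empty or infinite. The original proof aims at nesting in Layer 2 too, and we show that this stronger claim is false in both modes.

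**Index Terms:** mobile edge computing, age of information, indexability, preemptive, non-preemptive

## I. Introduction

### A. Motivation

In *Mobile Edge Computing* (MEC), users keep their information fresh by offloading tasks to servers of different speeds. Charging a price for each server splits the scheduling problem into one *Markov Decision Process* (MDP) per user. Yang et al. [1] divide the states of this MDP into two layers, according to whether a task is in progress. Their Theorem 1 states that the MDP is intra-indexable.

Their argument develops a threshold structure, bounds the change of the value function from both sides, and compares thresholds at two prices. Along the way it invokes the condition $p_m-p_{m-1}\le p_m^2$ on completion probabilities and a "K-th-order bounded" assumption [1, App. C]. Neither appears in the theorem.

**Question 1.** *Can the theorem be proved without locating any threshold and without these conditions?*

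The theorem concerns cardinalities, whereas its proof in [1] sets out to show inclusion of sets. The layers are infinite, so these are different claims.

**Question 2.** *Does a passive state remain passive when the price rises?*

### B. Solution Approach

We work in the model of Section III, with at least two servers and with non-preemptive tasks running to completion. The results are as follows.

- *Preemptive Structure:* Two servers differ only through their prices and the benefit of finishing the task now. A coupling bounds this benefit from below, which determines the cardinality of every passive set.
- *Non-preemptive Structure:* A price increase changes the value of starting on each server by an amount independent of the age. The largest of these amounts belongs to the server whose price rose.
- *Counterexamples:* The answer to Question 2 is yes in Layer 1 and no in Layer 2. The cardinality statement therefore cannot be upgraded to set inclusion.

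## II. Related Work

### A. Age-of-Information

Sun et al. [2] showed that waiting between updates can reduce AoI, and analyzed the problem from one delivery to the next. Lee and Wang [3] found optimal waiting and channel-selection rules for channels with different costs and delays. We use the same delivery-to-delivery viewpoint in the non-preemptive mode, but do not compute an optimal policy.

### B. Restless Multi-Arm Bandit

Whittle [4] introduced indexability. Zou et al. [5] introduced partial indexability, in which one channel's price varies while the others stay fixed. The proof in [1] adapts their method.

Akbarzadeh and Mahajan [6, Prop. 2(b)] proved that a discounted two-action bandit is indexable if the active action resets the state to a fixed distribution. This is the closest precedent for Lemma 3(a), which applies the reset idea to several servers, random durations and average cost. Lemma 1 follows Sennott's vanishing-discount method [7]. We prove the statements we need directly.

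### C. Mobile Edge Computing

Chen et al. [8] introduced the two-layer model, the nested index and the intra-indexability theorem. Yang et al. [1] extended them to two scheduling modes. Our definitions are taken from [1], and we use none of its lemmas.

## III. System Model

### A. System Overview

Fix one user and servers $\mathcal M=\{1,\dots,M\}$, where $M\ge2$. Server $k$ has completion probability $p_k\in(0,1)$ and price $\nu_k\ge0$ per slot. Action $0$ is idling, with $\nu_0=0$. The minimum computing time is an integer $\tau\ge1$.

- **Layer 1.** The state is the age $a\ge1$. Idling leads to $a+1$. Choosing a server starts a task and leads to $(a,1)$.
- **Layer 2.** The state is $(d,x)$, where $d\ge1$ is the age at generation and $x\ge1$ is the elapsed time. The age is $d+x$, so this is the state $(d+x,d)$ of [1]. If $x\le\tau$, service leads to $(d,x+1)$. If $x>\tau$, service on $k$ completes the task with probability $p_k$, leading to the Layer 1 state $x+1$, and otherwise leads to $(d,x+1)$.

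Write $\mathcal S_l$ for layer $l$ and $A(s)$ for the age in state $s$. A completed task takes at least $\kappa:=\tau+2$ slots.

*1) Preemptive scheduling.* Any server may be chosen in any slot. The descriptions in [1] and [8] admit several readings of idling in Layer 2. It may keep the task and lead to $(d,x+1)$, discard the task and lead to $d+x+1$, or be forbidden. All our results hold for each reading, and the reading may be chosen separately for $x\le\tau$ and $x>\tau$.

*2) Non-preemptive scheduling.* A task stays on its initial server, its *host*, until it completes [1, Sec. III-B]. We record the host $k$ in the state and write $(d,x,k)$.

### B. Problem Formulation

Action $k$ in state $s$ costs $A(s)+\nu_k$. The user minimizes the limit superior of the expected average cost, which is sub-problem (3) of [1]. The Bellman equation is

$$
\gamma+V(s)=\min_{k\text{ admissible}}\mu_k(s),\qquad 
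\mu_k(s)=A(s)+\nu_k+\mathbb E[V(\text{next state})\mid s,k]. \tag{1}
$$

## IV. Analysis Framework

Let $V_\beta$ be the optimal $\beta$-discounted cost. As in [7], we take $(\gamma,V)$ to be any pointwise subsequential limit of
$$\big((1-\beta)V_\beta(1),\ V_\beta-V_\beta(1)\big)\qquad\text{as }\beta\uparrow1 .$$
Different subsequences may be used at different prices.

**Lemma 1 (Cost-to-go Function).** *In both modes such limits exist. Each solves (1), $\gamma$ is the optimal average cost, and the following hold.*

*(a) For $a\ge b\ge1$, and for every Layer 2 state (with any host),*
$$V(a)\ge V(b)+\kappa(a-b),\qquad V(d,x)\ge V(x)+d .$$
*In particular, $V\ge0$.*

*(b) We have $\gamma\le C$ and $V(s)\le C\,A(s)$. The constant depends only on $\tau$, a positive lower bound on the $p_k$, and an upper bound on the $\nu_k$. For any server $m$, it can be chosen independently of $\nu_m$ if states hosted by $m$ are excluded.*

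The proof is in Appendix A.

## V. Index-Based Analysis

### A. Passive Set and Intra-Indexability

The following are Definitions 2 and 3 of [1].

**Definition 1 (Passive Set).** For a server $m$ and a layer $l$,
$$\mathcal P_m^l(\boldsymbol\nu)=\Big\{s\in\mathcal S_l:\ \min_{k\in\mathcal M\setminus\{m\}}\mu_k(s)\le\mu_m(s)\Big\}.$$

**Definition 2 (Intra-Indexability).** The MDP is *intra-indexable* if, for every $m$ and $l$, with the other prices fixed, $|\mathcal P_m^l(\boldsymbol\nu)|$ is nondecreasing in $\nu_m\in[0,\infty)$ and tends to $|\mathcal S_l|=\infty$.

In non-preemptive Layer 2, [1, Sec. V-C] computes $V$ by continuing on the host, and assigns all other actions a common value for abandoning the task. We do the same:
$$\mu_j(d,x,k)=d+x+V(d+x+1),\qquad j\ne k. \tag{2}$$
A state hosted by $k\ne m$ counts as passive for $m$, since $m$ cannot serve it. The cardinality statement does not depend on this last convention.

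### B. Passive Sets Under Preemptive Structure

Here the choice of server affects the next state only when the task can complete.

**Lemma 2.** *In the preemptive mode, fix $m$ and let $c=\min_{k\in\mathcal M\setminus\{m\}}\nu_k$.*

*(a) If $\nu_m\ge c$, then $\mathcal P_m^1=\mathcal S_1$ and $\mathcal P_m^2$ is infinite.*

*(b) If $\nu_m<c$, then $\mathcal P_m^1$ is empty. The set $\mathcal P_m^2$ is infinite if some $p_k>p_m$, and is empty otherwise.*

### C. Passive Sets Under Non-Preemptive Structure

Here the distribution of the state after a task does not depend on the age at which the task started.

**Lemma 3.** *In the non-preemptive mode, fix $m$.*

*(a) For every Layer 1 state $a$ and every action $k\ne m$, including idling, $\mu_m(a)-\mu_k(a)$ is nondecreasing in $\nu_m$.*

*(b) At every price vector, infinitely many states hosted by $m$ lie in $\mathcal P_m^2$.*

These lemmas give Theorem 1 of [1], with two additional conclusions.

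**Theorem 1.** *Let $M\ge2$, $\tau\ge1$, $p_k\in(0,1)$ and $\nu_k\ge0$. In both modes of Section III, the MDP is intra-indexable in the sense of Definitions 1 and 2. Moreover, every state is passive for $m$ once $\nu_m$ is large enough, and $\mathcal P_m^1$ is nondecreasing under inclusion as $\nu_m$ rises.*

Lemmas 2 and 3 and Theorem 1 are proved in Appendix B.

*Scope.* Two variants deserve mention.

- One could add idling to the competitors in Definition 1. The non-preemptive proof and both counterexamples below still apply. We do not decide the preemptive cardinality statement for that definition.
- One could optimize $V$ over abandonment of non-preemptive tasks. In [1], abandonment is listed as an action, but running to completion is both required and asserted to be optimal. We treat running to completion as a constraint and make no claim about the variant without it.

## VI. Case Studies

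Statement (i) of [1, App. C] asserts that raising $\nu_m$ never removes a state from $\mathcal P_m^l$. It fails for $l=2$ in both modes.

### A. Case Study for Non-preemptive Scheduling

**Proposition 1.** *Let $M=2$, $\tau=1$, $\nu_1=400$, and let $p_1=p_2<1$ be sufficiently close to $1$. With abandonment valued by (2), the state $(17,17,2)$ is passive for server 2 at $\nu_2=54$, but not at $\nu_2=384$.*

A higher price makes updates rarer, which raises the benefit of finishing a task already under way. The proof is in Appendix C.

### B. Case Study for Preemptive Scheduling

**Proposition 2.** *Let $M=2$, $\tau+2=10^4$, $p_1=1/20$, $\nu_1=4\cdot10^6$, and let $p_2<1$ be sufficiently close to $1$. There is a Layer 2 state whose unique optimal action is server 1 at $\nu_2=99\cdot10^6$, and server 2 at $\nu_2=99\cdot10^6+38$.*

At the higher price, finishing now on the fast server leaves the age low enough for the next task to go to the slow server. Using the fast server now thus reduces its total use. The proof is in Appendix D.

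This example satisfies $p_2-p_1\le p_2^2$, so the gap condition used in [1] does not restore nesting.

## VII. Conclusion

With servers compared against one another and non-preemptive tasks run to completion, the intra-indexability theorem of [1] follows from a coupling and a maximum principle. Passive sets are nested in Layer 1 but need not be in Layer 2. A Layer 2 state therefore need not have a single critical price above which a server is passive and below which it is not. We make no claim about the asymptotic optimality of the nested index policy, whose analysis in [1, App. E] relies on such a price.

## Appendix A. Proof of Lemma 1

*Coupling.* A user at age $b\le a$ can copy a user at age $a$, with the same completion outcomes. The copy never costs more, and it saves $a-b$ in each of the first $\kappa$ slots.

A user at the Layer 1 state $x$ can follow a user at $(d,x)$ by idling until the latter's task ends and copying afterwards. If the task ends after $T$ slots, the follower has age $x+T$, and the other user has age $x+T$ or $d+x+T$. So the follower never costs more, and it saves $d$ in the first slot. Hence
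$$V_\beta(a)\ge V_\beta(b)+(a-b)\sum_{i=0}^{\kappa-1}\beta^i,\qquad V_\beta(d,x)\ge V_\beta(x)+d. \tag{3}$$

*Upper bound.* Fix a server $k\ne m$ and use it in every slot, after finishing on any imposed host. Each new task ends in the state $\kappa$ with probability $p_k$. The time $N\ge1$ of the next visit to $\kappa$ therefore has a second moment bounded uniformly in the initial state $s$. Ages before that visit are at most $A(s)+N$, so
$$V_\beta(s)\le C_0A(s)+\beta V_\beta(\kappa),$$
where $C_0$ has the dependence stated in (b). Taking $s=\kappa$ gives $(1-\beta)V_\beta(\kappa)\le C_0\kappa$.

From state $1$, every trajectory reaches within $2\kappa$ slots a Layer 1 state with $a\ge\kappa$ or a Layer 2 state with $x\ge\kappa$. By (3), $V_\beta(1)\ge\beta^{2\kappa}V_\beta(\kappa)$. Since $1-\beta^{2\kappa}\le2\kappa(1-\beta)$,
$$0\le V_\beta(s)-V_\beta(1)\le C_0A(s)+2C_0\kappa^2,\qquad 0\le(1-\beta)V_\beta(1)\le C_0\kappa .$$

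*Limit.* A diagonal argument gives subsequential limits, and they satisfy (a) and (b). Each state has finitely many actions and successors, so the discounted Bellman equation passes to (1).

Since $V\ge0$, summing (1) shows that a minimizing policy has average cost at most $\gamma$. No policy does better, because the upper Abel mean of a nonnegative sequence is at most its upper Cesàro mean. ∎

## Appendix B. Proof of Theorem 1

### A. Proof of Lemma 2

In Layer 1, and in Layer 2 with $x\le\tau$, all servers lead to the same state. There,
$$\mu_m-\mu_k=\nu_m-\nu_k .$$
This proves (a), because there are infinitely many states $(d,1)$. It also shows that none of these states is passive when $\nu_m<c$.

At a state $(d,x)$ with $x>\tau$,
$$\mu_m-\mu_k=\nu_m-\nu_k+(p_k-p_m)\big[V(d,x+1)-V(x+1)\big],$$
and the bracket is at least $d$ by Lemma 1(a). If some $p_k>p_m$, the difference is positive for all large $d$. If there is no such $k$ and $\nu_m<c$, it is negative for every server $k\ne m$. This proves (b). ∎

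### B. Proof of Lemma 3

**(a)** Let $Y_k$ be the duration of a task on server $k$. It is $\tau+1$ plus a geometric variable, and its support is $\{\kappa,\kappa+1,\dots\}$ for every $k$. Iterating (1) until completion gives
$$\mu_k(a)-\gamma=\mathbb E\Big[\sum_{i=0}^{Y_k-1}(a+i+\nu_k-\gamma)+V(Y_k)\Big].$$
The remainder vanishes because $V$ grows at most linearly and $Y_k$ has a geometric tail.

Raise $\nu_m$ to $\nu_m'>\nu_m$, and mark the new quantities with primes. Put $\delta=V'-V$ and $g=\gamma'-\gamma$. Then $g\ge0$, since no policy has become cheaper. The quantity $\mu_k(a)-\gamma$ changes by
$$e_k=(\nu_k'-\nu_k-g)\,\mathbb EY_k+\mathbb E\,\delta(Y_k), \tag{4}$$
which does not depend on $a$. Let $e=\max_{k\in\mathcal M}e_k$.

From age $a$, a minimizing policy for the old prices idles for $w$ slots and then starts on some server $k$. Here $w$ is finite, since idling forever has infinite average cost. Applying the same actions at the new prices gives
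$$\delta(a)\le-gw+e_k\le e\qquad\text{for all }a. \tag{5}$$

Suppose $e_k=e$ for some $k\ne m$. Then (4) and (5) force $g=0$ and $\delta=e$ on $\{\kappa,\kappa+1,\dots\}$. But then $e_m=(\nu_m'-\nu_m)\mathbb EY_m+e>e$, which is impossible. Hence $e_m=e$.

For idling, $\mu_0(a)-\gamma$ changes by $\delta(a+1)-g\le e$. So no action's value rises more than that of $m$, which proves (a).

**(b)** Let $x>\tau$. By (1) and Lemma 1(a),
$$V(1,x+1,m)\ge x+2-\gamma+V(x+2).$$
At the state $(1,x,m)$, (2) therefore gives, for $j\ne m$,
$$\mu_m-\mu_j\ge(1-p_m)(x+2-\gamma)-p_m\big[V(x+2)-V(x+1)\big].$$
Since $0\le V(a)\le Ca$, the bracket is at most $C+1$ for infinitely many $x$. The right side is positive for all large such $x$. ∎

### C. Completion of the Proof

By Lemmas 2 and 3, $\mathcal P_m^1$ is nondecreasing under inclusion and $|\mathcal P_m^2|$ is nondecreasing.

Fix a state $s$ at which $m$ is available. Then $\mu_m(s)\ge\nu_m$, because $V\ge0$. For any other server $k$, Lemma 1(b) bounds $\mu_k(s)$ independently of $\nu_m$. So $s$ is passive for all large $\nu_m$. Each layer has infinitely many such states, so both cardinalities tend to infinity. States hosted by other servers are always passive. ∎

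## Appendix C. Proof of Proposition 1

Suppose the claim fails along a sequence $p_1=p_2\uparrow1$. By Lemma 1, along a subsequence $(\gamma,V)$ converges at both prices to a nonnegative solution of (1) with $p_1=p_2=1$. It suffices to prove both comparisons strictly for these limits.

Every task now takes three slots, and server 2 is the cheaper server. Hence
$$V(a)=V(3)+\min_{b\ge a}\Big[\sum_{i=a}^{b+2}(i-\gamma)+3\nu_2\Big].$$
Replacing $b$ by $b+1$ changes the bracket by $b+3-\gamma$, so the user waits until age $\lceil\gamma-3\rceil$. This fact and the case $a=3$ give
$$V(a+1)-V(a)=\max\{3,\gamma-a\},\qquad \gamma=\min_{b\ge3}\Big(\frac{b+5}{2}+\frac{3\nu_2}{b}\Big).$$
Thus $\gamma=20.5$ at $\nu_2=54$ (with $b=18$), and $\gamma=50.5$ at $\nu_2=384$ (with $b=48$).

At the state $(17,17,2)$,
$$\mu_2-\mu_1=\nu_2+V(18)-V(35)=\nu_2-\sum_{a=18}^{34}\max\{3,\gamma-a\}.$$
This equals $54-51>0$ at the lower price and $384-416.5<0$ at the higher price. ∎

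## Appendix D. Proof of Proposition 2

Put $H=10^6$ and $q=19/20$, and recall that $\kappa=10^4$. The two prices are
$$\nu_2=20\nu_1+19h,\qquad h\in\{H,H+2\}.$$
Both satisfy $0.8\kappa^2=20\nu_1<\nu_2<\kappa^2$. Primes refer to $h=H+2$. Parts B and C apply at either price.

### A. Bounds on the Average Cost

We first show that, for $p_2\ge1/2$,
$$2.2\kappa\le\gamma\le\gamma'\le\min\{\gamma+1,\ H\}. \tag{6}$$

Since $\nu_k\ge0.8\kappa^2p_k$, expected fees are at least $0.8\kappa^2$ times the expected number of completions. If consecutive completions are $n$ slots apart, the ages in those slots sum to at least $n\kappa+n(n-1)/2$. The lower bound follows from
$$n\kappa+\tfrac12n(n-1)+0.8\kappa^2\ \ge\ n\big(\kappa-\tfrac12+\sqrt{1.6}\,\kappa\big)\ \ge\ 2.2\kappa n .$$

Waiting $H$ slots after each completion and then using server 1 gives average age below $5.2\cdot10^5$ and average fees below $5\cdot10^4$. Hence $\gamma'\le H$.

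A minimizing policy uses the dearer server 2 only when $x>\tau$. Each such use completes a task with probability at least $1/2$, and completions are at least $\kappa$ slots apart. So the policy uses server 2 in at most a fraction $2/\kappa$ of the slots, and $\gamma'\le\gamma+76/\kappa$. This proves (6).

As in Appendix C, we now pass to a subsequential limit as $p_2\uparrow1$. The limits satisfy (1) with $p_2=1$, the inequalities of Lemma 1, and (6). It suffices to find a state at which the required strict inequalities hold in the limit.

### B. A Recursion for the Choice of Server

Define
$$u(a)=a-\gamma+V(a+1)-V(a).$$
By (1), $u(a)\ge0$, with equality exactly when idling is optimal at $a$. By Lemma 1(a),
$$u(a)\ge a-\gamma+\kappa. \tag{7}$$

Let $d\ge\kappa$ and $x>\tau$. Discarding the task is strictly worse than using server 2, because the difference in value is
$$V(d+x+1)-V(x+1)-\nu_2\ge\kappa d-\nu_2>0 .$$
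With $w(x)=V(d,x)-V(x)\ge0$, equation (1) becomes
$$w(x)=d+u(x)+\min\{\nu_2,\ \nu_1+qw(x+1),\ w(x+1)\}.$$
The last entry is present only if idling keeps the task.

The infimum $w_*$ of $w$ over $x>\tau$ satisfies $w_*\ge d+\min\{\nu_2,\nu_1+qw_*,w_*\}$. So $w_*>\nu_2$ or $w_*>\nu_1+qw_*$, and in both cases $w_*>20\nu_1$. The last entry thus exceeds the second, and idling is not optimal under any reading.

Let $f(d,x)=\mu_1(d,x)-\mu_2(d,x)=\nu_1+qw(x+1)-\nu_2$. Substituting for $w(x+1)$ and using $\nu_2/20-\nu_1=qh$ gives
$$f(d,x)=q\big[d-h+u(x+1)+\min\{0,f(d,x+1)\}\big]. \tag{8}$$
Since $f\ge-\nu_2$ and $q<1$, iterating (8) shows that
$$d-h+u(z)\ge0\ \text{ for all }z>x\quad\Longrightarrow\quad f(d,x)\ge0. \tag{9}$$

### C. Increments of the Cost-to-go Function

Suppose starting is optimal at an age $d\ge\kappa$. Start there and follow minimizing actions. The task is not discarded while $x\le\tau$, since idling from the outset would reach the same state and save at least $\nu_1$. By Part B, it is then served in every slot until it completes. Its expected duration $y(d)$ therefore lies in $[\kappa,\kappa+19]$.

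Copying these actions from any age $b$ and iterating (1) gives
$$V(b)\le V(d)+(b-d)\,y(d). \tag{10}$$

If $\kappa\le a\le1.1\kappa$ and $u(a)>0$, then starting is optimal at $a$. In that case (10) and (6) give $u(a)\le a-\gamma+\kappa+19<0$, a contradiction. Hence
$$u(a)=0\qquad\text{for }\kappa\le a\le1.1\kappa. \tag{11}$$
For $a\ge H$, (6) and (7) give $u(a)>0$, so starting is optimal there.

### D. The Reversal

Let $d_0=\lceil\gamma\rceil-\kappa-1$, where $\gamma$ belongs to the lower price. By (6),
$$d_0\ge\kappa,\qquad \gamma'-\kappa-2\le d_0<\gamma-\kappa .$$
We examine the state $(d_0,H-1)$.

*Lower price, $h=H$.* By (9), $f(H,\tau+1)\ge0$. A task started at age $H$ may therefore optimally use server 2 at its first chance of completion, giving $y(H)=\kappa$. By (10), $u(H)\le H-\gamma+\kappa$. Then (8) gives
$$f(d_0,H-1)\le q\,(d_0-\gamma+\kappa)<0 .$$

*Higher price, $h=H+2$.* By (8) and (11), $f'(H+1,x)\le-q$ whenever $\kappa\le x+1\le1.1\kappa$. A task started at age $H+1$ therefore uses server 1 for its first $1000$ chances of completion, so
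$$y'(H+1)\ge\kappa-1+20(1-q^{1000})\ge\kappa+18 .$$
By (10) with $d=H+1$ and $b=H$, we get $u'(H)\ge H-\gamma'+\kappa+18$. Together with (7), this gives
$$d_0-h+u'(H)\ge14,\qquad d_0-h+u'(H+i)\ge i-4\quad(i\ge1).$$
By (9), $f'(d_0,H+3)\ge0$. Three steps of (8) give $f'(d_0,H)\ge-(1+2+3)$, and one more gives
$$f'(d_0,H-1)\ge q\,(14-6)>0 .$$

Idling is not optimal at this state by Part B. Hence server 1 is the unique optimal action at the lower price, and server 2 is the unique optimal action at the higher price. ∎
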